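# Learning an Almost Uniform Hypergraph: The Exact Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, including the leading constant, the number of edge-detecting queries needed to learn a hypergraph with $n$ vertices and at most $m$ edges whose sizes lie between $r-\Delta$ and $r$. For fixed $r$ and $1\le\Delta\le r-2$, as $m\to\infty$ with $n\ge\sqrt{2(\Delta+2)m}+r$, the answer is
$$(1+o(1))\max\left\{\Big(\frac{2m}{\Delta+2}\Big)^{1+\frac\Delta2},\ rm\log_2 n\right\}.$$
A deterministic algorithm attains this bound, and randomization does not improve it. The first term is also, asymptotically, the largest number of sets that an independent covering family may need. Every hypergraph that nearly needs this many is close to $\Delta+2$ equal cliques attached to a common core. As a special case we obtain the asymptotic membership query complexity of monotone $r$-DNF for every fixed $r\ge3$.

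**Keywords:** query learning, hypergraph, independent covering family, monotone DNF, clique cover, stability

## 1. Introduction

Let $H=(V,E)$ be a hypergraph whose $n$ vertices are known and whose edges are hidden. A learner chooses sets $S\subseteq V$ and asks *edge-detecting* queries
$$Q(S)=\begin{cases}1&\text{if some edge of $H$ is a subset of $S$,}\\0&\text{otherwise.}\end{cases}$$
The goal is to recover $E$. Such a query models an experiment that mixes several chemicals and reports only whether anything reacted.

Angluin and Chen (2008) learn graphs with $O(\log n)$ queries per edge. Angluin and Chen (2006) show that the dependence on the number $m$ of edges remains essentially linear for $r$-uniform hypergraphs. They also introduce $(r,\Delta)$-*uniform* hypergraphs, whose edge sizes range from $r-\Delta$ to $r$. For these they give a randomized algorithm with $2^{O((1+\Delta/2)r)}m^{1+\Delta/2}\,poly(\log n)$ queries and a lower bound of $\Omega((2m/(\Delta+2))^{1+\Delta/2})$. The lower bound comes from the following construction.

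**Definition 1** *A* clique system *consists of a set $C$ of $r-\Delta-2$ vertices and $\Delta+2$ sets $V_i$ of equal size, all pairwise disjoint. Its edges are the sets $C\cup\{u,v\}$, where $u\ne v$ lie in the same $V_i$.*

The set $C$ together with one vertex from each $V_i$ could be a further edge, and these possibilities must be tested one at a time.

Later work has concentrated on the dependence on $n$ and $r$. For arbitrary edges of size at most $r\le m$, Abasi et al. (2014) give a deterministic algorithm with $O((3e)^r(rm)^{r/2+1.5}+rm\log n)$ queries, and a randomized one whose exponent of $m$ also exceeds $r/2$. D'yachkov et al. (2016) attain $(1+o(1))rm\log_2n$ queries when $m$ and $r$ are fixed and $n\to\infty$. Chang et al. (2018) learn $r$-uniform hypergraphs with $rm\log n+(6e)^rm^{(r+1)/2}$ queries. Balkanski et al. (2022) treat hypergraphs of low degree with large edges.

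We ask whether clique systems are in fact the hardest almost uniform hypergraphs. There is reason to doubt it. A clique system is a graph padded with a fixed set, so it makes no use of the freedom that larger edges allow. For $\Delta=0$ that freedom does increase the number of sets needed to cover the non-edges (Remark 20).

We show that the answer is yes for every $\Delta\ge1$. Put $k=\Delta+2$. For fixed $r\ge k$, the query complexity is
$$(1+o(1))\max\{(2m/k)^{k/2},\ rm\log_2n\}$$
for both deterministic and randomized algorithms (Theorems 14 and 18). The first term does not depend on $r$. The two terms combine by a maximum because the edges responsible for the first span very few vertices, and so contribute almost nothing to the second. Our algorithm needs to know neither $m$ nor $\Delta$. We count queries only and make no claim about running time.

The same proof solves, asymptotically, an extremal problem for the *independent covering families* of Angluin and Chen (2006). Every hypergraph in the class has such a family of size at most $(1+o(1))(2m/k)^{k/2}$, and a constant fraction can be saved unless the hypergraph is close to a clique system (Theorem 19).

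For graphs, covering by independent sets is covering by cliques in the complement. Erdős et al. (1966) cover the edges of an $n$-vertex graph by $n^2/4$ cliques. Balogh et al. (2026) cover its $k$-cliques by $(1+o(1))(n/k)^k$ cliques, proving a conjecture of Dau et al. (2020) asymptotically. This is the closest combinatorial result that we know. Like Balogh et al., we first find a fractional cover and then round it by the nibble method. Their fractional cover comes from symmetrization, which preserves the number of vertices but not the number of edges. Ours averages two random greedy independent sets whose errors are reciprocal.

Edges correspond to the terms of a monotone DNF formula, and edge-detecting queries to membership queries. Thus, for fixed $r\ge3$, learning a monotone DNF with $m$ terms of size at most $r$ takes $(1+o(1))\max\{(2m/r)^{r/2},rm\log_2n\}$ membership queries. For fixed $r$ this closes the gap left by Abasi et al. (2014).

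Section 3 isolates the independent sets that are expensive to cover, and Section 4 covers them with the right constant. Section 5 gives the algorithm and Section 6 the matching lower bound. Section 7 identifies the hardest hypergraphs.

## 2. Preliminaries

Fix integers $r$ and $1\le\Delta\le r-2$, and put
$$s=r-\Delta,\qquad k=\Delta+2,\qquad \Phi(m)=(2m/k)^{k/2}.$$
Thus $3\le k\le r$ and $r=(s-2)+k$. Let $\mathcal H(n,m)$ be the class of hypergraphs on $n$ given vertices with at most $m$ edges, none containing another, all of size between $s$ and $r$. When $s=2$ we also allow edges of size 1, so that arbitrary nonempty edges of size at most $r$ are permitted.

A set is *independent* if it contains no edge. An *independent covering family* is a family of independent sets such that every independent set of size between $s$ and $r$ lies in one of them. We write $\iota(H)$ for the least size of such a family. The *degree* $d(\chi)$ of a set $\chi$ is the number of edges containing it, and a vertex is *relevant* if its degree is positive. A hypergraph in $\mathcal H(n,m)$ is *$\varepsilon$-far* if its edge set differs from that of every clique system in more than $\varepsilon m$ edges.

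**Definition 2** *The* cost *of a family $U$ of independent sets is the least total weight of a nonnegative weighting of the independent sets in which, for every $z\in U$, the sets containing $z$ have total weight at least 1.*

Cost is subadditive. If a random independent set contains each member of $U$ with probability at least $p$, then $U$ has cost at most $1/p$. If no independent set contains more than $x$ members of $U$, double counting gives
$$|U|\le x\cdot \mathrm{cost}(U).\tag{1}$$

Logarithms are to base 2. The constant in $O_r(\cdot)$ depends only on $r$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ with the auxiliary parameters fixed. All estimates are uniform in $n$ and $H$.

## 3. Fractional Covers

Throughout this section $H\in\mathcal H(n,m)$ and $m\ge1$.

**Definition 3** *Let $L\ge1$. An* $L$-core *is an $(s-2)$-set of degree at least $m/L$. A vertex is* $L$-heavy *if its degree is at least $\sqrt m/L^2$. An $r$-set is* $L$-central *if it contains an $L$-core and all its vertices are $L$-heavy.*

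There are at most $2^rL$ cores and at most $rL^2\sqrt m$ heavy vertices, and every vertex of a core is heavy. Hence there are $O_r(L^{2k+1}m^{k/2})$ central sets. The result of this section is that all other sets are cheap.

**Theorem 4** *(a) The independent sets of size less than $r$ have cost $O_r(m^{(k-1)/2})$.*

*(b) For $1\le L\le m^{1/4}$, the independent $r$-sets that are not $L$-central have cost $O_r(L^{-1/2}m^{k/2})$.*

Let $d_j(\chi)$ be the number of edges $e\supseteq\chi$ with $|e\setminus\chi|=j$, and define
$$D(z)=\max\big(\{1\}\cup\{d_j(\chi)^{1/j}:\chi\subseteq z,\ j\ge2\}\big).$$
Then $D(z)\le\sqrt m$. The number $1/D(z)$ plays the role of the best discovery probability of Angluin and Chen (2006), whose sampling argument the next lemma adapts.

**Lemma 5** *Let $t\ge1$ and $|X|\le\ell\le r$. The independent $\ell$-sets $z\supseteq X$ with $D(z)\le t$ have cost $O_r(t^{\ell-|X|})$.*

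**Proof** We use downward induction on $|X|$, the case $|X|=\ell$ being trivial. We may assume that some such $z$ exists. Then $X$ is independent and $D(X)\le t$.

Call $\chi$ *busy* if $\chi\not\subseteq X$ and $d_1(\chi)>t$. Fix $\chi'\subseteq X$ and $i\ge1$, and consider the busy sets with $\chi\cap X=\chi'$ and $|\chi\setminus X|=i$. An edge counted by $d_1(\chi)$ is also counted by $d_{i+1}(\chi')\le t^{i+1}$, and it arises from at most $i+1$ such sets $\chi$. So there are at most $(i+1)t^i$ of them. For each one, the sets $z\supseteq X\cup\chi$ have cost $O_r(t^{\ell-|X|-i})$ by induction. The sets $z$ that contain a busy set therefore have cost $O_r(t^{\ell-|X|})$.

For the remaining sets, let $P$ contain $X$ and each other vertex independently with probability $p=1/(r2^{r+1}t)$. Delete from $P$ every vertex outside $X$ that belongs to an edge contained in $P$. The result is independent.

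Condition on $z\subseteq P$. A vertex of $z$ is deleted only if $P$ contains an edge $e$ with $\chi=e\cap z\not\subseteq X$. Here $j=|e\setminus z|\ge1$, because $z$ is independent. Also $d_j(\chi)\le t^j$, because $D(z)\le t$ and $\chi$ is not busy. A vertex of $z$ is thus deleted with probability at most $2^r\sum_{j=1}^r(tp)^j\le1/2$. Hence $z$ is covered with probability at least $p^{\ell-|X|}/2$. ■

**Lemma 6** *For $T\ge1$ and $\ell\le r$, the independent $\ell$-sets with $D(z)\le T$ have cost $O_r(mT^{\max(\ell-s,0)})$.*

**Proof** The sets with $D(z)=1$ have cost $O_r(1)$ by Lemma 5. Group the others according to a pair $(\chi,j)$ attaining $D(z)$, and put $t=d_j(\chi)^{1/j}\le T$. Since $|\chi|+j\ge s$, Lemma 5 bounds the cost of a group by a constant times
$$t^{\ell-|\chi|}=d_j(\chi)\,t^{\ell-|\chi|-j}\le d_j(\chi)\,T^{\max(\ell-s,0)}.$$
The lemma follows from $\sum_{\chi,j}d_j(\chi)\le2^rm$. ■

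For part (b) of the theorem we split the vertices at degree $\sqrt m$, as Abasi et al. (2014) do. We then use a random ordering, as in the standard proof of the bound of Caro (1979) and Wei (1981).

**Proof of Theorem 4** Part (a) is Lemma 6 with $T=\sqrt m$.

For (b), take $T=\sqrt{m/L}\ge m^{1/3}$. The sets with $D(z)\le T$ have cost $O_r(L^{-\Delta/2}m^{k/2})$. If $D(z)>T$, the maximum is attained with $j=2$. Then $d_2(\chi)>m/L$ for some $\chi\subseteq z$ with $|\chi|\ge s-2$, so $z$ contains an $L$-core $C$.

Group these sets $z$ according to $C$ and
$$X=C\cup\{v\in z:d(v)>\sqrt m\}.$$
There are $O_r(Lm^{i/2})$ groups with $|X\setminus C|=i$. Fix a nonempty group. Give the vertices of $X$ time 0, and give all other vertices independent uniform times in $(0,1)$. Delete the latest vertex of every edge. What remains is independent, and it contains $X$ because $X$ is independent.

Let $z$ belong to the group, and put $\theta_v=1/(2r(d(v)+1))$. For each $v\in z\setminus X$ and each edge $e\ni v$, choose a vertex $u_{v,e}\in e\setminus z$. By the union bound, with probability at least $1/2$ every $u_{v,e}$ has time greater than $\theta_v$. Independently, with probability $\prod_{v\in z\setminus X}\theta_v$, every $v\in z\setminus X$ has time less than $\theta_v$. If both events occur, all of $z$ survives.

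Each of the $k-i$ vertices of $z\setminus X$ has $d(v)+1\le2\sqrt m$. If $z$ is not central, one of them has $d(v)+1\le2\sqrt m/L^2$. The non-central members of the group therefore have cost $O_r(L^{-2}m^{(k-i)/2})$. Summing over the groups gives $O_r(L^{-1}m^{k/2})$. ■

## 4. Covering The Central Sets

The leading constant comes from the following theorem. It matters that $\delta$ does not depend on $L$.

**Theorem 7** *Fix $L\ge1$ and $\gamma>0$, and let $m$ be large. Let $H\in\mathcal H(n,m)$, and let $m^*$ be the number of its edges that consist of $L$-heavy vertices.*

*(a) The $L$-central independent sets can be covered by at most $\Phi(m^*)+\gamma m^{k/2}$ independent sets, in such a way that every $r$-set lies in $O(\log^2m)$ of them.*

*(b) For every $\varepsilon>0$ there is $\delta=\delta(r,\varepsilon)>0$ such that, if $H$ is $\varepsilon$-far and $m$ is large, there is such a cover of size at most $(1-\delta)\Phi(m)+\gamma m^{k/2}$.*

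### 4.1 Two Greedy Samples

Let $G$ be a graph with $g$ edges on a set $A$ of $a$ vertices. Write $N[v]$ for the set consisting of $v$ and its neighbors. Fix $0<\eta\le1/2$, and define $w$, $\pi$ and $q>0$ by
$$w(v)=|N[v]|+\eta a,\qquad \pi(v)=\frac{w(v)}{w(A)},\qquad kq^2=w(A)=2g+a+\eta a^2.\tag{2}$$
A *split* of an independent set $z=\{v_1,\dots,v_k\}$ is a partition $N_1,\dots,N_k$ of $\bigcup_iN[v_i]$ with $v_i\in N_i\subseteq N[v_i]$ for every $i$.

Given a distribution $\rho$ on $A$, a *greedy $\rho$-sample* is formed from $b$ independent draws. A draw is the vertex $v$ with probability $\rho(v)/(1+k\eta)$, and it is each of $k$ blank symbols with probability $\eta/(1+k\eta)$. We scan the draws in order and keep a vertex unless it is adjacent to one already kept. The constant $b=b(k,\eta)$ is chosen so that $k(1-\eta/(1+k\eta))^b\le\eta$.

**Lemma 8** *For every independent $k$-set $z$ and every split of $z$, a greedy $\rho$-sample contains $z$ with probability at least*
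$$(1-\eta)\prod_{i=1}^k\frac{\rho(v_i)}{\rho(N_i)+\eta}.$$

**Proof** Let $N_i^+$ be $N_i$ together with the $i$th blank. These sets are disjoint, and with probability at least $1-\eta$ each receives a draw. Condition on which draws fall in which $N_i^+$. The first draw in $N_i^+$ is then $v_i$ with probability $\rho(v_i)/(\rho(N_i)+\eta)$, independently for different $i$.

Suppose this happens for all $i$. If some neighbor of $z$ is kept, let $u\in N_i$ be the first. Then $v_i$ was drawn earlier and kept, so $u$ is rejected, a contradiction. Hence no neighbor of $z$ is kept, and all of $z$ is kept. ■

A *mixed sample* is a greedy $\rho$-sample in which a fair coin decides whether $\rho$ is uniform or equal to $\pi$. The first choice favors vertices of low degree and the second favors vertices of high degree. Put
$$x(z)=q^{-k}\prod_{v\in z}w(v),\qquad \kappa=\frac{(1+k\eta)^k}{1-\eta}=1+O_r(\eta).$$

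**Definition 9** *An independent $k$-set $z$ is* $\alpha$-tight *if $|x(z)-1|\le\alpha$ and every split of $z$ satisfies $|\pi(N_i)-1/k|\le\alpha$ for all $i$.*

**Lemma 10** *A mixed sample contains each independent $k$-set $z$ with probability at least $q^{-k}/\kappa$. If $z$ is not $\alpha$-tight, the probability is at least $(1+\beta)q^{-k}/\kappa$, where $\beta>0$ depends only on $k$ and $\alpha$.*

**Proof** Fix a split, and write $x=x(z)$ and
$$y=\prod_{i=1}^k\frac{k\pi(N_i)+k\eta}{1+k\eta}.$$
The factors have sum at most $k$, so $y\le1$. For uniform $\rho$, Lemma 8 gives probability at least $(1-\eta)\prod_i1/w(v_i)\ge q^{-k}/(\kappa x)$. For $\rho=\pi$ it gives $q^{-k}x/(\kappa y)$. The mixed sample therefore contains $z$ with probability at least
$$\frac{q^{-k}}{\kappa}\cdot\frac12\Big(\frac1x+\frac xy\Big)\ \ge\ \frac{q^{-k}}{\kappa}\max\Big\{\frac{x+1/x}{2},\ \frac1{\sqrt y}\Big\}.$$
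Both terms in the maximum are at least 1. If $|x-1|>\alpha$, the first is bounded away from 1. If some split has $|\pi(N_i)-1/k|>\alpha$, use that split. One factor of $y$ then differs from 1 by more than $k\alpha/(1+k\eta)\ge\alpha$, so the second term is bounded away from 1. ■

### 4.2 Tight Sets

Only a graph close to $k$ equal cliques has many tight sets.

**Lemma 11** *For every $\varepsilon>0$ there is $\alpha=\alpha(k,\varepsilon)>0$ with the following property. If at least $(1-\alpha)q^k$ sets are $\alpha$-tight, then $A$ has $k$ disjoint subsets, each of size between $(1-\varepsilon)q$ and $(1+\varepsilon)q$ and each spanning at most $\varepsilon q^2$ non-adjacent pairs.*

**Proof** In this proof $o(1)$ refers to $\alpha\to0$, uniformly in $G$ and $\eta$. Measure refers to $\pi$ and its powers. Call $u$ and $v$ *apart* if $u\notin N[v]$.

If $u\ne v$ belong to a tight set, then
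$$|\pi(N[v])-1/k|\le\alpha,\qquad \pi(N[u]\cap N[v])\le2\alpha.\tag{3}$$
The first bound follows from a split in which the part of $v$ is all of $N[v]$. In that split the part of $u$ lies in $N[u]\setminus N[v]$, which gives the second.

Draw $u_1,\dots,u_k$ independently from $\pi$. Let $p_j$ be the probability that $u_1,\dots,u_j$ are distinct and lie in a common tight set. Each ordering of a tight set $z$ has probability $x(z)(kq)^{-k}$, so $p_k\ge k!/k^k-o(1)$. On the other hand,
$$p_{j+1}\le(1-j/k+j\alpha)\,p_j,$$
because $u_{j+1}$ must avoid $N[u_1]\cup\dots\cup N[u_j]$. Since $\prod_{j<k}(1-j/k)=k!/k^k$, we obtain $p_1=1-o(1)$ and $p_2\ge1-1/k-o(1)$.

By (3) and the estimate for $p_1$, the pairs that are apart have measure $1-1/k+o(1)$. So all of them, up to measure $o(1)$, lie in tight sets. By (3) again,
$$\Pr[u_1,u_2\text{ are apart and both lie in }N[u_3]]=o(1).$$
Markov's inequality shows that, for all $v$ outside a set of measure $o(1)$, the pairs in $N[v]$ that are apart have measure $o(1)$. As $p_k$ is bounded away from zero, some tight set consists of such vertices $v$. Let $N_1,\dots,N_k$ be a split of it.

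Each $N_i$ has measure $1/k+o(1)$. An independent $k$-tuple that is not a transversal of the $N_i$ has either a vertex outside their union or two vertices apart in one $N_i$. Such tuples have measure $o(1)$. The transversals, in all orders, have measure $k!/k^k+o(1)$. Comparing with $p_k$, we see that all of $N_1\times\dots\times N_k$ is tight, up to measure $o(1)$.

For each $i$ we can therefore fix the other $k-1$ coordinates so that the vertices of $N_i$ completing them to a tight set form a set $V_i$ of measure $1/k+o(1)$. Tight sets have $x=1+o(1)$, so $w=(1+o(1))c_i$ throughout $V_i$ for some number $c_i$. The product $V_1\times\dots\times V_k$ contains a tight set, and $w(V_i)=(1+o(1))q^2$. Hence
$$\prod_ic_i=(1+o(1))q^k,\qquad |V_i|=(1+o(1))q^2/c_i.$$

Since $\pi$ is nearly uniform on $V_i$, only an $o(1)$ fraction of the ordered pairs in $V_i$ are apart. Some $v\in V_i$ thus has $w(v)\ge|N[v]|\ge(1-o(1))|V_i|$. This gives $c_i\ge(1-o(1))q$ for every $i$. The product formula now forces $c_i=(1+o(1))q$, and so $|V_i|=(1+o(1))q$. ■

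### 4.3 Rounding

We use Kahn's fractional form of the Frankl–Rödl–Pippenger theorem (Kahn, 1996; Kahn and Kayll, 1997).

**Theorem 12** *For every $B$ and $\xi>0$ there is $\zeta>0$ such that the following holds. Let blocks of size at most $B$ on a finite set of points have nonnegative weights with sum $W$. Suppose that the blocks through each point have total weight at least 1, and the blocks through any two distinct points have total weight at most $\zeta$. Then at most $(1+\xi)W$ of the blocks cover all the points.*

**Lemma 13** *Fix $\Lambda\ge1$ and $\gamma>0$, and let $m$ be large. Let $J$ be a hypergraph on at most $\Lambda\sqrt m$ vertices with at most $m$ edges, all of size at least 2. Let $G$ be the graph of its edges of size 2, and let $g$ be their number.*

*(a) The independent $k$-sets of $J$ can be covered by at most $\Phi(g)+\gamma m^{k/2}$ independent sets of $J$, with every $k$-set lying in $O(\log^2m)$ of them.*

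*(b) Fix also $\varepsilon>0$. If $G$ differs in more than $\varepsilon m$ edges from every union of $k$ disjoint equal cliques, then $\Phi(g)$ may be replaced by $(1-\delta)\Phi(g)$, where $\delta=\delta(k,\varepsilon)>0$.*

**Proof** Let $a$ be the number of vertices. If $a^k\le\gamma m^{k/2}$, let every independent $k$-set cover itself. Otherwise $a=\Theta(\sqrt m)$. Fix $\eta>0$, small in terms of $k$, $\Lambda$ and $\gamma$. By (2), for large $m$,
$$q=\Theta(\sqrt m),\qquad kq^2\le3m,\qquad q^k\le\Phi(g)+O_r(\eta\Lambda^2)m^{k/2}.\tag{4}$$
We have $\pi(v)\le(1+\eta)/(\eta a)$, and a mixed sample for $G$ uses only $b$ draws. It therefore contains a given $j$-set with probability $O(m^{-j/2})$.

Let $\lambda=\log^2m$. Draw $\lceil\lambda q^k\rceil$ mixed samples and give each the weight $(1+\eta)\kappa/\lambda$. For any fixed $\alpha$, with $\beta$ as in Lemma 10, the following hold with probability $1-o(1)$.

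1. Every independent $k$-set of $G$ receives weight at least 1, and at least $1+\beta$ if it is not $\alpha$-tight.
2. Every $k$-set lies in $O(\lambda)$ samples.
3. Every $(k+1)$-set lies in at most $\log m$ samples.
4. Only an $o(1)$ fraction of the samples contain an edge of $J$.

For 1 and 2, Lemma 10 and Chernoff bounds give failure probability $e^{-\Omega(\lambda)}$ for each of polynomially many sets. For 3, the expected number of samples is $O(\lambda m^{-1/2})$, so each set fails with probability $m^{-\Omega(\log m)}$. For 4, a sample contains no edge of $G$, and it contains a larger edge with probability $O(m\cdot m^{-3/2})$. Markov's inequality then applies.

Fix such an outcome. Replace each sample that contains an edge of $J$ by its $J$-independent $k$-subsets, each with the weight of the sample. Samples have at most $b$ vertices, so the total weight is now at most
$$(1+O_r(\eta))q^k+o(m^{k/2}).$$
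Apply Theorem 12, taking the independent $k$-sets of $J$ as points. Each weighted set gives the block of its $k$-subsets, which has at most $2^b$ points. By 3, two distinct points lie together in weight $O(1/\log m)$. We obtain a cover whose size is at most $1+o(1)$ times the total weight. With (4) and property 2, this proves (a).

For (b), take $\alpha$ from Lemma 11 for a number $\varepsilon'$ that is small in terms of $k$ and $\varepsilon$. Suppose that at least $(1-\alpha)q^k$ sets are tight. Trim the $k$ sets given by Lemma 11 to the size of the smallest. The cliques on them have at least $(1-O_r(\varepsilon'))kq^2/2$ edges, of which at most $k\varepsilon'q^2$ are missing from $G$. Since $g\le kq^2/2$, their union differs from $G$ in $O_r(\varepsilon')q^2\le\varepsilon m$ edges. This contradicts the hypothesis.

So fewer than $(1-\alpha)q^k$ sets are tight. Before applying Theorem 12, divide all weights by $1+\beta$, and add every $J$-independent tight set with weight $\beta/(1+\beta)$. By 1, each point still has weight at least 1. The weight through a pair of points does not increase. The total is at most
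$$\Big(1-\frac{\alpha\beta}{1+\beta}+O_r(\eta)\Big)q^k+o(m^{k/2}),$$
which proves (b) with $\delta=\alpha\beta/(1+\beta)$. ■

**Proof of Theorem 7** Let $Y$ be the union of the $L$-cores, so $|Y|=O(1)$. Write a central set as $C\cup z$, where $C$ is a core and $|z|=k$. Only $O(m^{(k-1)/2})$ central sets have $z\cap Y\ne\emptyset$, and we let the independent ones cover themselves.

For an independent core $C$, let $A_C$ be the set of heavy vertices $v\notin Y$ such that $C\cup\{v\}$ is independent. Define a hypergraph on $A_C$ by
$$J_C=\{e\setminus C: e\in E,\ e\subseteq C\cup A_C\}.$$
Its edges have size at least 2. A set $I\subseteq A_C$ is independent in $J_C$ exactly when $C\cup I$ is independent in $H$.

Let $g_C$ be the number of edges of size 2 in $J_C$. Such an edge $\{u,v\}$ comes from an edge of $H$ of size at least $s$, which must be $C\cup\{u,v\}$. That edge consists of heavy vertices, and it determines $C$ as its intersection with $Y$. Hence $\sum_Cg_C\le m^*$.

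Apply Lemma 13(a) to every $J_C$, with $\Lambda=rL^2$ and with $\gamma/(2^{r+1}L)$ in place of $\gamma$. Add $C$ to each resulting set. Since $\sum_C\Phi(g_C)\le\Phi(m^*)$, the cover has the size claimed in (a). An $r$-set inside $C\cup I$ has at least $k$ vertices in $I$, so it lies in $O(\log^2m)$ members.

For (b), assume $\varepsilon\le1$. If every $g_C$ is at most $(1-\varepsilon/2)m$, then
$$\sum_C\Phi(g_C)\le(1-\varepsilon/2)^{k/2-1}\Phi(m),$$
which suffices because $k\ge3$. Otherwise some core has $g_C>(1-\varepsilon/2)m$, and $H$ has fewer than $\varepsilon m/2$ other edges. As $H$ is $\varepsilon$-far, Lemma 13(b) applies to $J_C$ with $\varepsilon/2$. This saves at least $\delta(k,\varepsilon/2)\,\Phi(m/2)$ from the bound $\Phi(m)+\gamma m^{k/2}$. ■

## 5. An Asymptotically Optimal Algorithm

**Theorem 14** *For every $\varepsilon>0$ there is a deterministic algorithm that, for all large $m$ and all $n$, learns every $H\in\mathcal H(n,m)$ with at most $(1+\varepsilon)\max\{\Phi(m),\,rm\log n\}$ queries.*

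### 5.1 Overview Of The Algorithm

The algorithm keeps a set $K$ of known edges and writes $R(K)$ for their union. In stage $\ell$ it treats the $K$-independent $\ell$-subsets of $R(K)$ as candidates and covers them greedily. A negative answer eliminates candidates, and a positive answer yields a new edge.

The greedy analysis loses a constant factor at the end of the last stage. We therefore stop that stage when no query can eliminate more than a constant number $M$ of candidates. By Theorem 4 few queries have been made by then, and few of the remaining candidates are non-central. Theorem 7 covers the central ones.

### 5.2 The Algorithm

A cover of a family $U$ of $r$-sets is *thin* if no member of $U$ lies in more than $|U|^{1/(2r)}$ sets of the cover. The family $U$ is a thin cover of itself. Thinness prevents an unknown edge from spoiling many queries.

**Algorithm 1** Learning with parameters $r$ and $M$

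```
 1: K ← ∅.
 2: for ℓ = 0, 1, ..., r do
 3:    U ← the K-independent ℓ-subsets of R(K).
 4:    while U ≠ ∅ do
 5:       Let S be a maximal K-independent subset of V that contains
          as many members of U as possible.
 6:       if ℓ = r and S contains at most M members of U, go to line 11.
 7:       if Q(S) = 0, remove the subsets of S from U.
 8:       else add FIND-EDGE(S) to K, and remove from U the sets
          that contain this edge.
 9:    end while
10: end for
11: Let F be a smallest thin cover of U by K-independent sets.
12: Query each S in F. If Q(S) = 1, query each member of U inside S,
    and add the positive members to K.
13: Output K.
```

FIND-EDGE is the usual binary search for a minimal positive set, with the known vertices placed first. Order $S$ so that $S\cap R(K)$ is an initial segment, and start with $e=\emptyset$ and $P=S$. While $Q(e)=0$, find the shortest prefix $P'$ of $P$ with $Q(e\cup P')=1$. Add its last vertex $v$ to $e$, and replace $P$ by $P'\setminus\{v\}$. When $Q(e)=1$, return $e$.

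We call the queries made outside FIND-EDGE *covering queries*.

### 5.3 Analysis

**Lemma 15** *Each call to FIND-EDGE returns a new edge. If $H$ has $\nu$ relevant vertices, all calls together use at most $\nu\log n+O_r(m\log m)$ queries.*

**Proof** The set $e\cup P$ stays positive, so the call ends with a positive set. Removing any vertex $v$ from that set leaves a subset of the negative set $e\cup(P'\setminus\{v\})$ from the step that found $v$. The output is thus a minimal positive set, that is, an edge. It is new because $S$ is $K$-independent.

In each step, one query on $e\cup(P\cap R(K))$ decides whether $v\in R(K)$. Binary search then takes at most $\lceil\log(rm)\rceil$ queries if it is, and at most $\lceil\log n\rceil$ otherwise. There are at most $rm$ steps in all, and the second case occurs at most once for each relevant vertex. ■

**Lemma 16** *Algorithm 1 outputs $E$, and its negative covering queries form an independent covering family of $H$.*

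**Proof** For $\ell<r$, let $K_\ell$ and $R_\ell$ be the values of $K$ and $R(K)$ after stage $\ell$, and put $R_{-1}=\emptyset$. We claim that every $K_\ell$-independent set $z$ with $|z\cap R_\ell|\le\ell$ lies in a negative covering query.

If $|z\cap R_{\ell-1}|\le\ell-1$, this holds by induction. Otherwise $z\cap R_\ell=z\cap R_{\ell-1}$ is an $\ell$-set that was placed in $U$. It contains no edge of $K_\ell$, so it left $U$ through a negative query $S$. By maximality $S$ contains $V\setminus R_\ell$, and hence $z\subseteq S$. This proves the claim.

An edge that is unknown at the start of stage $r$ is $K_{r-1}$-independent and lies in no negative query. By the claim it is an $r$-subset of $R_{r-1}$. It therefore enters $U$ and stays there until it is found, at the latest in line 12. Conversely, a positive member of $U$ in line 12 contains an edge that was unknown at line 11. That edge has size $r$, so the two sets are equal. Thus the output is $E$.

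Finally, let $z$ be an independent set of $H$ with $|z|\le r$. Either the claim covers $z$, or $z$ enters $U$ in stage $r$. In the second case it lies in a negative query of line 7 or line 12. ■

**Lemma 17** *For every $\gamma>0$ there are constants $M$ and $L$ such that the following holds for large $m$. Let $K$ be the hypergraph known at line 11, and let $\mathcal G$ be a cover given by either part of Theorem 7 for $K$ and $L$. Then Algorithm 1 makes at most $|\mathcal G|+\gamma m^{k/2}$ covering queries.*

**Proof** At all times $K\in\mathcal H(n,m)$ and $|U|\le(rm)^r$. At most $m$ queries in line 7 are positive. In a stage $\ell<r$, Theorem 4(a) and (1) show that each negative query removes an $\Omega(m^{-(k-1)/2})$ fraction of $U$. These stages therefore make $O(m^{(k-1)/2}\log m)$ negative queries.

In stage $r$, call the number of members of $U$ inside $S$ the *gain* of a query. Consider the negative queries with gain in $(x,2x]$, where $x\ge1$. At the first of them, no $K$-independent set contains more than $2x$ members of $U$. Count the central members directly, and bound the others by Theorem 4(b) and (1). For every $1\le L'\le m^{1/4}$ this gives
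$$|U|=O_r\big(x(L')^{-1/2}+(L')^{2k+1}\big)\,m^{k/2}.$$
Each of the queries removes more than $x$ members. Taking $L'=\min\{x^{1/(2k+2)},m^{1/4}\}$, we see that their number is
$$O_r\big(x^{-1/(4k+4)}+m^{-1/8}\big)\,m^{k/2}.$$
Now sum over the $O_r(\log m)$ values $x=M,2M,4M,\dots$ up to $(rm)^r$. The loop in stage $r$ makes at most $(O_r(M^{-1/(4k+4)})+o(1))m^{k/2}$ negative queries. Choose $M$ so that this is at most $\gamma m^{k/2}/3$ for large $m$.

At line 11 no $K$-independent set contains more than $M$ members of $U$. Hence $|U|=O_r(Mm^{k/2})$, and only $O_r(ML^{-1/2}m^{k/2})$ members are not $L$-central. Choose $L$ so that the latter number is at most $\gamma m^{k/2}/3$.

If $|U|\le m$, then $|F|\le m$. Otherwise $\mathcal G$ together with the non-central members of $U$ is a thin cover, because $O(\log^2m)\le m^{1/(2r)}$ for large $m$. In both cases $|F|\le|\mathcal G|+\gamma m^{k/2}/3$.

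Every positive member of $F$ contains an unknown edge, which belongs to $U$. By thinness and $k\le r$, there are at most $m|U|^{1/(2r)}=O(m^{5/4})$ positive members. Each causes at most $M$ further queries. Since $k\ge3$, these queries, the positive queries of line 7 and the negative queries of the earlier stages total $o(m^{k/2})$. ■

**Proof of Theorem 14** Apply Lemma 17 and Theorem 7(a) with a small $\gamma$. Let $m^*=\theta m$ be the number of edges of $K$ that consist of $L$-heavy vertices of $K$. These edges span $O(\sqrt m)$ vertices, and $H$ has at most $(1-\theta)m$ other edges. Thus $\nu\le(1-\theta+o(1))rm$. By Lemma 15, the total number of queries is at most
$$\theta^{k/2}\Phi(m)+(1-\theta+o(1))\,rm\log n+3\gamma m^{k/2}.$$
As $\theta^{k/2}\le\theta$, this is at most $(1+\varepsilon)\max\{\Phi(m),rm\log n\}$ when $\gamma$ is small and $m$ is large. ■

## 6. Lower Bounds

The two lower bounds below are those of Angluin and Chen (2006, 2008), with the constants made explicit. We hide many edges in the clique system instead of one, so that the constant also holds for algorithms that may err.

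**Theorem 18** *Fix $p>0$, and let $n\ge\sqrt{2km}+r$. Suppose that a randomized algorithm makes at most $T$ queries and learns each member of $\mathcal H(n,m)$ with probability at least $p$. Then $T\ge(1-o(1))\max\{\Phi(m),\,rm\log n\}$.*

**Proof** Let $h=\lceil\sqrt m\rceil$, and take a clique system whose sets $V_i$ have size $q=\lfloor\sqrt{2(m-h)/k}\rfloor$. It fits on $n$ vertices and has at most $m-h$ edges. Let $Z$ consist of the $q^k=(1-o(1))\Phi(m)$ sets formed by $C$ and one vertex from each $V_i$. Add $h$ uniformly chosen distinct members of $Z$ as edges.

A query that contains two members of $Z$ contains an edge of the clique system, so its answer is known in advance. Each query therefore tests at most one member of $Z$.

Suppose $T\le(1-\varepsilon)q^k$ for a fixed $\varepsilon>0$. We may assume that exactly $T$ members are tested. By symmetry, they include all $h$ added edges with probability $\binom Th/\binom{q^k}h\le(1-\varepsilon)^h$. Otherwise, given the answers, the missed edges form a uniformly random subset of the untested members, of some size between 1 and $h$. At least $\varepsilon q^k>h$ members are untested, so this subset is guessed with probability at most $1/(\varepsilon q^k)$. The success probability is thus $o(1)$. Hence $T\ge(1-o(1))\Phi(m)$.

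It remains to consider the case $rm\log n>\Phi(m)$. Then $\log n=\Omega(\sqrt m)$, and so $\log m=o(\log n)$. Fix one edge of size $s$, and choose $m-1$ edges of size $r$ disjoint from it. This gives
$$N=\binom{\binom{n-s}{r}}{m-1}$$
hypergraphs, and $\log N\ge(1-o(1))rm\log n$. For each setting of its random bits, the algorithm is correct on at most $2^T$ of them. Therefore $T\ge\log(pN)$. ■

## 7. The Hardest Hypergraphs

The preceding results also determine which hypergraphs are asymptotically as hard as clique systems.

**Theorem 19** *(a) For $n\ge\sqrt{2km}+r$, the maximum of $\iota(H)$ over $\mathcal H(n,m)$ is $(1+o(1))\Phi(m)$.*

*(b) For every $\varepsilon>0$ there is $\delta>0$ such that, for large $m$, every $\varepsilon$-far $H\in\mathcal H(n,m)$ has $\iota(H)\le(1-\delta)\Phi(m)$. Moreover, with a suitable $M$, Algorithm 1 learns such an $H$ with at most $(1-\delta)\Phi(m)+rm\log n$ queries.*

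**Proof** By Lemma 16, $\iota(H)$ is at most the number of covering queries. Lemma 17 and Theorem 7(a) bound this number by $\Phi(m)+2\gamma m^{k/2}$ for every fixed $\gamma>0$ and large $m$. Conversely, a clique system with parts of size $q=\lfloor\sqrt{2m/k}\rfloor$ has $q^k$ independent $r$-sets, no two of which lie in a common independent set. This proves (a).

For (b), assume $\varepsilon\le1$, and let $K$ be the hypergraph known at line 11. If more than $\varepsilon m/2$ edges of $H$ are missing from $K$, then $m^*\le(1-\varepsilon/2)m$, and we use Theorem 7(a). Otherwise $K$ is $(\varepsilon/2)$-far, and we use Theorem 7(b). In either case Lemma 17 bounds the number of covering queries by
$$(1-\delta')\Phi(m)+2\gamma m^{k/2},$$
where $\delta'>0$ depends only on $r$ and $\varepsilon$. Choose $\gamma$ small in terms of $\delta'$ and put $\delta=\delta'/2$. Lemmas 15 and 16 give both conclusions. ■

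**Remark 20** *Theorem 19(a) fails for $\Delta=0$, where it would give the value $(1+o(1))m$.* If every $(r+1)$-set contains an edge of an $r$-uniform hypergraph, then every non-edge is a maximal independent set, and $\iota(H)=\binom nr-m$. Turán's construction for $r=3$ has edge density $4/9+o(1)$ and gives $\iota(H)=(5/4+o(1))m$. The constructions of Pikhurko (2025) have density at most an absolute constant times $1/r$, so the ratio $\iota(H)/m$ can grow linearly with $r$. Thus the leading constant depends on $r$ for uniform hypergraphs, and ceases to depend on it as soon as two edge sizes are allowed.

## References

Hasan Abasi, Nader H. Bshouty, and Hanna Mazzawi. On exact learning monotone DNF from membership queries. In *Algorithmic Learning Theory*, 2014. arXiv:1405.0792.

Dana Angluin and Jiang Chen. Learning a hidden hypergraph. *Journal of Machine Learning Research*, 7:2215–2236, 2006.

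Dana Angluin and Jiang Chen. Learning a hidden graph using $O(\log n)$ queries per edge. *Journal of Computer and System Sciences*, 74(4):546–556, 2008.

Eric Balkanski, Oussama Hanguir, and Shatian Wang. Learning low degree hypergraphs. In *Conference on Learning Theory*, 2022. arXiv:2202.09989.

József Balogh, Jialin He, Robert A. Krueger, The Nguyen, and Michael C. Wigal. Clique covers and decompositions of cliques of graphs, 2026. arXiv:2412.05522.

Yair Caro. New results on the independence number. Technical report, Tel Aviv University, 1979.

Huilan Chang, Hung-Lin Fu, and Chih-Huai Shih. Learning a hidden uniform hypergraph. *Optimization Letters*, 12:55–62, 2018.

Hoang Dau, Olgica Milenkovic, and Gregory J. Puleo. On the triangle clique cover and $K_t$ clique cover problems. *Discrete Mathematics*, 343, 2020.

A. G. D'yachkov, I. V. Vorobyev, N. A. Polyanskii, and V. Yu. Shchukin. Adaptive learning a hidden hypergraph, 2016. arXiv:1607.00507.

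Paul Erdős, A. W. Goodman, and Lajos Pósa. The representation of a graph by set intersections. *Canadian Journal of Mathematics*, 18:106–112, 1966.

Jeff Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures and Algorithms*, 8(2):149–157, 1996.

Jeff Kahn and P. Mark Kayll. Fractional v. integral covers in hypergraphs of bounded edge size. *Journal of Combinatorial Theory, Series A*, 78:199–235, 1997.

Oleg Pikhurko. Constructions of Turán systems that are tight up to a multiplicative constant. *Advances in Mathematics*, 464, 2025.

V. K. Wei. A lower bound on the stability number of a simple graph. Technical memorandum, Bell Laboratories, 1981.
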